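# Lower bounds on the ambiguity of identifiable reparametrizations of ODE models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A rational ODE model can always be replaced by a locally identifiable one with the same input-output equations. The data then determine the new parameters up to finitely many complex values, and we call their number the ambiguity. For linear models, Meshkat, Ovchinnikov, and Scanlon achieve ambiguity one, but their parameters may satisfy polynomial constraints. We study the worst-case cost of requiring algebraically independent parameters. For strongly connected linear compartmental models with at most $n$ compartments and with numbers of inputs and of outputs between $1$ and $r\leqslant n$, the worst-case unavoidable ambiguity is $2^{(nr)^{1+o(1)}}$. In particular, it can be $2^{\Omega(n)}$ with one input and one output, and $2^{n^{2-o(1)}}$ in general. For non-linear models, exponential ambiguity can be unavoidable even if constraints are allowed: we give bimolecular mass-action networks with $2m+1$ species whose least ambiguity is exactly $2^m$. The lower bounds hold for rational reparametrizations with any number of states.

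## I. Introduction

Consider a rational ODE model
$$
\Sigma:\quad \bar x'=\bar f(\bar x,\bar\alpha,\bar u),\qquad \bar y=\bar g(\bar x,\bar\alpha,\bar u)\tag{1}
$$
with states $\bar x$, inputs $\bar u$, outputs $\bar y$, and unknown parameters $\bar\alpha$. If the input-output (IO) equations do not determine $\bar\alpha$, one looks for another model with the same IO-equations and better parameters. Meshkat, Ovchinnikov, and Scanlon [1] prove three kinds of results about this task.

- Every model has a locally identifiable reparametrization [1, Theorem 1].
- Every linear model has a globally identifiable one [1, Theorem 2].
- Certain linear compartmental models have globally identifiable reparametrizations given by explicit formulas [1, Theorems 3–5].

If every compartment leaks, the parameters in [1, Theorems 3 and 5] are algebraically independent, as the original rates were. Those in [1, Theorem 2] need not be, and fitting them may require optimizing over an algebraic variety.

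In this paper, we show how far these results can be improved. We measure a reparametrization by its *ambiguity*, the number of parameter values that fit generic data. Our main result, Theorem 1, concerns strongly connected linear compartmental models with inputs, and reparametrizations with independent parameters. It gives nearly matching lower and upper bounds on the logarithm of the worst-case ambiguity, in terms of the numbers of compartments, inputs, and outputs.

Theorem 2 shows that an exponential loss already occurs if only the cycle-length hypothesis of [1, Theorem 5] is relaxed. Theorem 4 allows dependent parameters and shows that no version of [1, Theorem 1] can guarantee an ambiguity subexponential in the number of states, even for quadratic models.

The closest earlier result is a model with no globally identifiable reparametrization [2, Section IV.A], which is a lower bound of $2$. With one state, the problem reduces to parametrizing a rational curve, and the obstruction is a conic without points, cf. [3]. Our Theorem 4 combines many such conics. For compartmental models, the non-existence results of [4], [5] concern scalings only. Mammillary and cycle models have identifiability degree $(n-1)!$, see [6], but that ambiguity disappears on passing to the coefficients of the IO-equation.

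Finding independent generators of a field is the rationality problem, as noted in [7]. A non-rational field $\mathbb C(f_1,\ldots,f_q)$ is easily planted in the model $x_i'=f_i(\bar\alpha)x_i$, $y_i=x_i$. A compartmental model leaves no such freedom, since each edge has its own rate. Moreover, our largest lower bound exceeds $n!$, so it cannot come from permuting compartments. We use the Brauer group obstruction of Saltman and Bogomolov [9], [10] and pack almost $n^2$ copies of it into $n$ compartments by the method of Behrend, Ruzsa, and Szemerédi [16], [17].

Section II states the problem, and Section III collects definitions and known facts. Section IV proves the bounds for linear models, and Section V illustrates the ideas. Section VI treats non-linear models.

## II. Problem statement

Let $K=\mathbb C(\bar\alpha)$, and let $k\subset K$ be the field of globally IO-identifiable functions of $\Sigma$. Following [1, Section II], a *reparametrization* is a rational system
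$$
\bar w'=\bar F(\bar w,\bar\beta,\bar u,\bar u',\ldots),\qquad \bar y=\bar G(\bar w,\bar\beta,\bar u,\bar u',\ldots)
$$
that has the same IO-equations as $\Sigma$ and whose parameters $\bar\beta\subset\overline K$ are algebraic over $k$. The new states may be any number of algebraic functions of $\bar x,\bar\alpha,\bar u,\bar u',\ldots$.

Since the IO-equations agree, $k\subset\mathbb C(\bar\beta)$. The *ambiguity* is the degree $[\mathbb C(\bar\beta):k]$. It is the identifiability degree [6] of the new model, and it equals $1$ exactly when that model is globally IO-identifiable.

We call a reparametrization *free* if $\bar\beta$ is algebraically independent over $\mathbb C$. Relations among $\bar\beta$ cannot in general be ignored, because doing so can add input-output behaviors that $\Sigma$ does not have.

The problem is to bound

- $\delta(\Sigma)$, the least ambiguity of a reparametrization, and
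- $\delta_{\rm free}(\Sigma)$, the least ambiguity of a free reparametrization.

Our lower bounds also hold over $\mathbb Q$ and $\mathbb R$. Indeed, a reparametrization of ambiguity $d$ over such a field decomposes over $\mathbb C$ into reparametrizations whose ambiguities sum to $d$, and a free one remains free.

## III. Definitions and notation

1) The *IO-ideal* $I\subset K\{\bar y,\bar u\}$ consists of the differential polynomials that vanish on the solutions of (1). The field $k$ is its field of definition and is generated by the coefficients of the IO-equations [1, Section III].

2) An element of $\overline K$ lies in $k$ if and only if it is fixed by $\operatorname{Aut}(\overline K/k)$. Automorphisms act on rational functions of $s$ through their coefficients.

3) A *linear compartmental model* is a system $\bar x'=A\bar x+B\bar u$, $\bar y=C\bar x$ attached to a directed graph. The matrices $B$ and $C$ select the sets $In$ and $Out$ of compartments. For $i\ne j$, the entry $A_{ij}$ is an independent parameter if $j\to i$ is an edge, and zero otherwise. Column $j$ sums to $-a_{0j}$, with $a_{0j}$ a further parameter, if $j$ leaks, and to zero otherwise. If all compartments leak, we use the diagonal entries as parameters in place of the leak rates.

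4) Suppose that the graph is strongly connected and $In,Out\neq\varnothing$. By [8, Theorems 2 and 3, Corollary 3], $k$ is then generated by the coefficients of the entries of the *transfer matrix* $C(sI-A)^{-1}B$, written in lowest terms with monic denominators. It is also generated by the coefficients of $\det(sI-A)$ and $C\operatorname{adj}(sI-A)B$.

5) A matrix is *generic* if its non-zero entries are independent variables, and *full* if it has no zero entries. Different generic matrices use different variables.

6) The *index* of a Brauer class divides the degree of every finite extension that splits it. Its index over a larger field divides its original index [13].

7) For a finitely generated field $F/\mathbb C$, let $\operatorname{Br}_{\rm nr}(F)$ be the unramified Brauer group. It is functorial for inclusions of fields and vanishes if $F/\mathbb C$ is purely transcendental [9], [12].

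8) For a finite group $\Gamma$, let $B_0(\Gamma)\subset H^2(\Gamma,\mathbb C^*)$ consist of the classes that vanish on all abelian subgroups. If $\Gamma$ faithfully permutes independent variables $\bar\lambda$, then forming crossed products identifies $B_0(\Gamma)$ with $\operatorname{Br}_{\rm nr}(\mathbb C(\bar\lambda)^\Gamma)$ [10], [12].

9) There is a group $G$ of order $64$ with $B_0(G)\neq0$ [10], [11]. **We fix such a $G$ and a non-zero class $\omega\in B_0(G)$.**

## IV. Main result

Let $\Delta(n,r)$ be the maximum of $\delta_{\rm free}$ over strongly connected linear compartmental models with at most $n$ compartments and $1\leqslant|In|,|Out|\leqslant r$. All of these models have $\delta=1$ by [1, Theorem 2].

**Theorem 1.** *There are constants $c,n_0$ such that, for all $n\geqslant n_0$ and $1\leqslant r\leqslant n$,*
$$
nr\cdot 2^{-c\sqrt{\log_2(2r)}}\ \leqslant\ \log_2\Delta(n,r)\ \leqslant\ 2nr\log_2 n .
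$$
*The lower bound holds for models in which all compartments leak and $In=Out$.*

The proof has four parts, given in Subsections A–D.

1. Show that $m$ independent symmetry groups $G$, if the data detect them, force the ambiguity to be divisible by $2^m$.
2. Realize $\Omega(n)$ such groups by graph automorphisms, with one input and one output.
3. With more inputs and outputs, let each group act on its own edges, and let many groups share each compartment.
4. Count the groups, and obtain the upper bound from Bézout's theorem.

### A. An obstruction to small ambiguity

Let $G$ act faithfully on a finite set $X$. Then $\Gamma=G\wr S_m=G^m\rtimes S_m$ acts faithfully on $X\times\{1,\ldots,m\}$.

**Lemma 1.** *Suppose that $K=\mathbb C(\bar z)$ for independent variables $\bar z$ permuted by $G^m$. Let $\bar\lambda\subset K$ be an algebraically independent family indexed by $X\times\{1,\ldots,m\}$. Assume that*

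*(a) $G^m$ fixes $k$ pointwise and permutes $\bar\lambda$ according to its action on the indices;*

*(b) every $\sigma\in\operatorname{Aut}(\overline K/k)$ permutes $\bar\lambda$ by an element of $\Gamma$.*

*Then the ambiguity of every free reparametrization is divisible by $2^m$.*

*Proof.* The assumptions give
$$
\mathbb C(\bar\lambda)^\Gamma\subset k\subset K^{G^m}.
$$
Let $\Gamma_1=G\times(G\wr S_{m-1})$, and let $\omega_1$ be the pullback of $\omega$ along the first projection. Let $\gamma\in H^2(\Gamma,\mathbb C^*)$ be the corestriction of $\omega_1$. Since $\omega_1$ vanishes on all abelian subgroups of $\Gamma_1$, the double coset formula gives $\gamma\in B_0(\Gamma)$. The same formula gives
$$
\gamma|_{G^m}=\operatorname{pr}_1^*\omega+\cdots+\operatorname{pr}_m^*\omega .\tag{2}
$$

Thus $\gamma$ defines an unramified Brauer class over $k$. For a free reparametrization, this class vanishes over $\mathbb C(\bar\beta)$, so its index over $k$ divides the ambiguity. It remains to show that its index $e$ over $K^{G^m}$ is divisible by $2^m$. This is a case of the index formula in [14, Theorem 4.4], and we include an argument.

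Over $K^{G^m}$, the class is that of the crossed product $\bigoplus_{g\in G^m}K\varepsilon_g$ with the $\mathbb C^*$-valued cocycle (2). A simple module over this algebra has dimension $e$ over $K$. Choose in it a finitely generated $\mathbb C[\bar z]$-submodule $M$ of rank $e$ that is stable under all $\varepsilon_g$. A finite free resolution of $M$ shows that
$$
e=\sum_i(-1)^i\dim_{\mathbb C}\operatorname{Tor}_i^{\mathbb C[\bar z]}\bigl(M,\mathbb C[\bar z]/(\bar z)\bigr).
$$
Because $G^m$ permutes $\bar z$, the $\varepsilon_g$ act on the Koszul complex that computes these spaces. Each space is therefore a module over $(\mathbb C^\omega G)^{\otimes m}$, where $\mathbb C^\omega G$ is the twisted group algebra.

The dimension of a simple $\mathbb C^\omega G$-module divides $|G|=64$, and it is not $1$ because $\omega\neq0$. Simple modules over the tensor power are tensor products of simple modules. Hence $2^m$ divides every term of the sum. ∎

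### B. One input and one output

**Theorem 2.** *There is a constant $c_0$ with the following property. For all $m\geqslant1$ and $n\geqslant c_0m+3$, there is a strongly connected linear compartmental model with $n$ compartments, all leaking, and $In=Out=\{1\}$ such that*

- *compartment $1$ has exactly one incoming and one outgoing edge;*
- *every cycle through compartment $1$ has length $n-c_0m+3$;*
- *the ambiguity of every free reparametrization is divisible by $2^m$.*

*Proof.* By Frucht's theorem [15], $G$ is the automorphism group of a finite connected simple cubic graph. Let $\mathcal B$ be the vertex–edge incidence graph of that graph. It is connected and bipartite, with degree $3$ on the left and degree $2$ on the right. So its automorphisms preserve the sides, and $\operatorname{Aut}\mathcal B=G$. The disjoint union $m\mathcal B$ of $m$ copies has automorphism group $\Gamma$.

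Let $c_0$ be the total number of vertices and edges of $\mathcal B$, and put $t=n-1-c_0m\geqslant2$. The compartments are $1$, a set $\mathcal P=\{p_1,\ldots,p_t\}$, and the vertices and edges of $m\mathcal B$. The graph of the model is the union of the cycles
$$
1\to p_1\to\cdots\to p_{t-1}\to v\to f\to v'\to p_t\to1,\tag{3}
$$
one for each edge $f$ of $m\mathcal B$, where $v$ is the left end of $f$ and $v'$ is the right end. The first two assertions hold by construction.

Write $\lambda_v$ for the diagonal entry of a compartment $v\ne1$, and put $T_f=\{v,f,v'\}$ in the notation of (3). The transfer function is $1/(s-a_{11}-\Theta)$, where
$$
\Theta=\sum_f\rho_f\phi_f,\qquad \phi_f=\prod_{v\in\mathcal P\cup T_f}\frac1{s-\lambda_v},
$$
and $\rho_f$ is the product of the rates along (3). Each $\rho_f$ contains a rate that occurs in no other. So the $\rho_f$ are algebraically independent over the field $F$ generated by all $\lambda_v$.

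We apply Lemma 1 with $X$ the vertex set of $\mathcal B$. The group $G^m$ acts on the model by graph automorphisms fixing compartment $1$, which gives (a).

For (b), let $\sigma\in\operatorname{Aut}(\overline K/k)$. It fixes $\Theta$, whose poles are exactly the $\lambda_v$. Hence $\sigma\lambda_v=\lambda_{\pi(v)}$ for a permutation $\pi$. The $F$-span $U$ of the $\phi_f$ is the smallest $F$-subspace of $F(s)$ whose $\overline K$-span contains $\Theta$. Therefore $\sigma U=U$.

We use the following observation.

> $(*)$ A combination $\sum_{f\in J}b_f\phi_f$ with all $b_f\neq0$ has a pole at $\lambda_f$ for each $f\in J$, and at $\lambda_v$ for each vertex $v$ that lies on exactly one edge of $J$.

We claim that $v\in\mathcal P$ if and only if $(s-\lambda_v)U$ is stable under $\partial/\partial\lambda_v$. For $v\in\mathcal P$, this space has a spanning set that does not involve $\lambda_v$, so it is stable.

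For $v\notin\mathcal P$, choose $f$ with $v\notin T_f$. Stability would give $\phi_f/(s-\lambda_v)\in U$. Outside $\mathcal P$, the poles of this function are indexed by $T_f\cup\{v\}$. By $(*)$, it would have to be a combination with $J=\{f,v\}$, so $v$ is an edge. An end of $v$ outside $T_f$ then gives an additional pole, a contradiction. The claim follows, and so $\pi(\mathcal P)=\mathcal P$.

By $(*)$, a combination with $|J|\geqslant2$ has at least four poles outside $\mathcal P$. This is immediate for $|J|\geqslant4$, and two or three edges of a simple bipartite graph form a forest with at least two leaves. Since $\sigma\phi_f\in U$ has only three such poles, $\pi$ permutes the triples $T_f$.

Each edge of $m\mathcal B$ lies in one triple, and each vertex lies in at least two. Hence $\pi$ induces an automorphism of $m\mathcal B$, which proves (b). ∎

**Remark 1.** These models satisfy the hypotheses of [1, Theorem 5] except that cycles through compartment $1$ are required there to have length $n$. With $m=1$, we see that lowering this length by an absolute constant can already rule out a free globally identifiable reparametrization.

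### C. Many inputs and outputs

Call a set $\mathcal D$ of integers *average-free* if $d_1+d_2+d_3=3d$ with $d_1,d_2,d_3,d\in\mathcal D$ implies $d_1=d_2=d_3=d$.

**Theorem 3.** *There is a constant $c_1$ with the following property. Let $b,N\geqslant1$, let $\ell=c_1N$, and let $\mathcal D\subset\{0,\ldots,N-1\}$ be non-empty and average-free. Then there is a strongly connected linear compartmental model with $(2b+1)\ell$ compartments, all leaking, and $In=Out$ of size $\ell$, such that the ambiguity of every free reparametrization is divisible by $2^{bN|\mathcal D|}$.*

*Proof.* We proceed in five steps.

**1) A matrix product that detects $G$.** Let $g_1=g_2=1$, and let $g_3,\ldots,g_\nu$ generate $G$. Take the following generic matrices, with rows and columns indexed by $G$:

- full matrices $P_1,P_2,Q_1,\ldots,Q_\nu$;
- diagonal matrices $E_1,\ldots,E_\nu$;
- matrices $Z_1,\ldots,Z_\nu$, where $Z_j$ has its variables in the positions $(gg_j,g)$, $g\in G$.

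Put
$$
S_3=\operatorname{diag}(P_1,P_2),\qquad S_2=\begin{pmatrix}E_1&\cdots&E_\nu\\ Z_1&\cdots&Z_\nu\end{pmatrix},\qquad S_1=\operatorname{diag}(Q_1,\ldots,Q_\nu).
$$
We call this triple a *cell* and $S_3S_2S_1$ its *product*. Let $\lambda_g$ be the $g$-th diagonal entry of $E_1Z_1^{-1}Z_2E_2^{-1}$. The $\lambda_g$ are algebraically independent.

Let $G$ act by left translation on the column indices of the $P_i$, on both indices of the $E_j$ and $Z_j$, and on the row indices of the $Q_j$. This action permutes the variables, fixes the product, and permutes the $\lambda_g$ by left translation.

Conversely, the product determines the matrices
$$
Y_j=(P_2Z_jQ_j)(P_1E_jQ_j)^{-1},\qquad X_j=Y_1^{-1}Y_j=P_1\bigl(E_1Z_1^{-1}Z_jE_j^{-1}\bigr)P_1^{-1}.
$$
The eigenvalues of $X_2$ are the $\lambda_g$, and $X_j$ maps the eigenline of $\lambda_g$ onto that of $\lambda_{gg_j}$.

Suppose that a field automorphism $\sigma$ takes the product of one cell to that of a second, possibly the same, cell with eigenvalues $\lambda'_g$. Then $\sigma\lambda_g=\lambda'_{\pi(g)}$ for a permutation $\pi$ satisfying $\pi(gg_j)=\pi(g)g_j$. Since the $g_j$ generate $G$,
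$$
\sigma\lambda_g=\lambda'_{\pi(1)g}\quad\text{for all }g\in G.\tag{4}
$$

**2) Packing the cells.** This step follows the Ruzsa–Szemerédi construction [17]. Pad $S_1,S_2,S_3$ with zeros to square matrices of size $h_0=64\nu$. Let $M_1,M_2,M_3$ have $4N\times4N$ blocks of size $h_0$, indexed from $0$. For each pair $(x,d)$ with $0\leqslant x<N$ and $d\in\mathcal D$, take a new cell and place its matrix $S_i$ in block
$$
\bigl(x+id,\ x+(i-1)d\bigr)
$$
of $M_i$. This position determines $(x,d)$, so no block is used twice. All other blocks are zero.

In every non-zero block, the row index minus the column index lies in $\mathcal D$. A contribution to block $(x+3d,x)$ of $M_3M_2M_1$ therefore comes from $d_1,d_2,d_3\in\mathcal D$ with sum $3d$. These all equal $d$, so that block is exactly the product of cell $(x,d)$. Let $\Omega$ be the set of positions lying in these blocks.

**3) Hiding the remaining entries.** Put $h=4Nh_0$ and $\ell=4h$, so that $c_1=16h_0$. Let $D_1,D_3$ be generic diagonal $h\times h$ matrices. Let $R$ be a generic $h\times h$ matrix with variables exactly outside $\Omega$. Writing $*$ for new full generic $h\times h$ blocks, define
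$$
\widehat M_3=\begin{pmatrix}M_3&D_3&0&0\\ *&*&*&*\\ *&*&*&*\\ *&*&*&*\end{pmatrix},\quad
\widehat M_2=\begin{pmatrix}M_2&0&*&*\\ 0&R&*&*\\ *&*&*&*\\ *&*&*&*\end{pmatrix},\quad
\widehat M_1=\begin{pmatrix}M_1&*&*&*\\ D_1&*&*&*\\ 0&*&*&*\\ 0&*&*&*\end{pmatrix}.
$$
All three matrices are invertible. For $\widehat M_1$ and $\widehat M_3$, the prescribed part has rank $h$. For $\widehat M_2$, specialize the off-diagonal $2h\times2h$ blocks to the identity and the lower right one to zero.

Let $W=\widehat M_3\widehat M_2\widehat M_1$. We make three successive changes of variables. Each is affine and invertible over the field generated by the other variables.

- The upper left block of $W$ is $M_3M_2M_1+D_3RD_1$. Replace the variables of $R$ by the entries of this block outside $\Omega$.
- The first $h$ rows of $\widehat M_3\widehat M_2$ have rank $h$. Complete them by constant rows to an invertible matrix $J$. Replace the starred part $V$ of $\widehat M_1$ by $JV$. The first $h$ rows of $JV$ form the upper right $h\times3h$ part of $W$.
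- Replace the starred part $V'$ of $\widehat M_3$ by $V'\widehat M_2\widehat M_1$, which consists of the last $3h$ rows of $W$.

We obtain independent generators of the same field, and they still include all cell variables. The entries of $W$ in $\Omega$ are the cell products. Every other entry of $W$ is one of the generators outside the cells.

**4) The model.** Take $b$ independent copies of these matrices, marked by $j=1,\ldots,b$. With state vectors $\eta,\xi_j,\zeta_j$ of length $\ell$, consider
$$
\begin{cases}
\eta'=D_0\eta+\sum_j\widehat M_3^{(j)}\zeta_j+\bar u,\\
\xi_j'=\widehat M_1^{(j)}\eta+T_1^{(j)}\xi_j+T_2^{(j)}\zeta_j,\\
\zeta_j'=\widehat M_2^{(j)}\xi_j+D_2^{(j)}\zeta_j,\\
\bar y=\eta .
\end{cases}\tag{5}
$$
Here $D_0$ and the $D_2^{(j)}$ are generic diagonal, and the $T_i^{(j)}$ are full generic. This is a linear compartmental model in which all compartments leak. It is strongly connected because the $T_i^{(j)}$ are full and the $\widehat M_i^{(j)}$ have no zero rows or columns.

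Its transfer matrix is $(sI-D_0-\Theta)^{-1}$, where $\Theta=\sum_jH_j$ and, omitting the superscript $j$,
$$
H_j^{-1}=\widehat M_1^{-1}\Bigl[(sI-T_1)\widehat M_2^{-1}(sI-D_2)-T_2\Bigr]\widehat M_3^{-1}=W^{-1}\bigl(s^2I+U_1s+U_0\bigr).
$$
The last equality defines $U_0$ and $U_1$. Replacing $T_1$ by $U_1$, and then $T_2$ by $U_0$, are again invertible affine changes of variables.

Let $\bar z$ be the resulting independent generators of $K$. There are $m=bN|\mathcal D|$ cells. Let $G^m$ act on the cell variables as in Step 1 and fix the other members of $\bar z$. It fixes $D_0$ and all $W^{(j)},U_0^{(j)},U_1^{(j)}$, so it fixes the transfer matrix. This gives assumption (a) of Lemma 1 with $X=G$.

**5) Recovering the cells.** Let $\Pi_j$ be the set of roots of $\det(s^2I+U_1^{(j)}s+U_0^{(j)})$. This determinant specializes to the generic polynomial
$$
s^{2\ell}+\sum_{i<\ell}(a_i+a_i's)s^{2i},
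$$
by taking a companion matrix in $s^2$ whose last row is linear in $s$. The variables for different $j$ are independent. Hence all $2\ell b$ roots are distinct, and their Galois group over $K$ is $\prod_j\operatorname{Sym}(\Pi_j)$.

Each $\theta\in\Pi_j$ is a simple pole of $H_j$, and so of $\Theta$, with a non-zero residue matrix $\operatorname{Res}_\theta$. Since $H_j=W^{(j)}s^{-2}+O(s^{-3})$ at infinity,
$$
\sum_{\theta\in\Pi_j}\operatorname{Res}_\theta=0.\tag{6}
$$

The group $\operatorname{Aut}(\overline K/k)$ fixes $\Theta$, so it permutes the poles together with their residues. The induced permutation group contains every $\operatorname{Sym}(\Pi_j)$.

Suppose that it also contains a transposition $(\theta\ \theta')$ with $\theta\in\Pi_j$ and $\theta'\notin\Pi_j$. By conjugation, it contains such a transposition for every $\theta\in\Pi_j$. Applying these to (6) gives $\operatorname{Res}_\theta=\operatorname{Res}_{\theta'}$ for all $\theta\in\Pi_j$. Then (6) gives $\operatorname{Res}_{\theta'}=0$, a contradiction.

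So the transpositions in this group are exactly those inside the sets $\Pi_j$. As conjugation preserves transpositions, each $\sigma\in\operatorname{Aut}(\overline K/k)$ permutes the sets $\Pi_j$. By partial fractions, it permutes the $H_j$, hence the $W^{(j)}$, and hence the cell products. Now (4) gives assumption (b), and Lemma 1 applies. ∎

### D. Proof of Theorem 1

*Lower bound.* If $r<3c_1$, apply Theorem 2 with $m=\lfloor(n-3)/c_0\rfloor$ and take $c,n_0$ large enough.

Otherwise, put
$$
N=\lfloor r/(3c_1)\rfloor,\qquad \ell=c_1N,\qquad b=\lfloor(n-\ell)/(2\ell)\rfloor.
$$
Then $\ell\leqslant r/3\leqslant n/3$, so $b\geqslant n/(6\ell)$. For every non-empty average-free $\mathcal D\subset\{0,\ldots,N-1\}$, Theorem 3 gives
$$
\log_2\Delta(n,r)\geqslant bN|\mathcal D|\geqslant \frac{n|\mathcal D|}{6c_1}.
$$

We use Behrend's construction [16]. If $N<6$, take $\mathcal D=\{0\}$. Otherwise, let $t$ be maximal with $(3\cdot2^t)^t\leqslant N$. Consider the $2^{t^2}$ integers written with $t$ digits in base $3\cdot2^t$, each digit less than $2^t$. Let $\mathcal D$ be a largest subset on which the sum of the squares of the digits is constant.

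Adding three such integers causes no carries, and balls are strictly convex, so $\mathcal D$ is average-free. Moreover,
$$
|\mathcal D|\geqslant \frac{2^{t^2}}{t4^t}=N\cdot2^{-O(\sqrt{\log N})}.
$$
Since $N\geqslant r/(6c_1)$, the lower bound follows.

*Upper bound.* It suffices to treat a model with exactly $n$ compartments. The field $k$ is generated by the coefficients of $\det(sI-A)$ and $C\operatorname{adj}(sI-A)B$, which have degree at most $n$ in the parameters. On the space of all triples $(A,B,C)$, these coefficients are invariant under $GL_n$, whose generic orbits have dimension $n^2$. Hence $\tau=\operatorname{trdeg}_{\mathbb C}k\leqslant2nr$.

Restrict the generators to a general affine subspace of dimension $\tau$ in the parameter space, with coordinates $\bar\beta$. Their Jacobian still has rank $\tau$, so the restriction embeds $k$ into $\mathbb C(\bar\beta)$. Bézout's theorem, applied to $\tau$ independent generators, gives $[\mathbb C(\bar\beta):k]\leqslant n^\tau$.

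Embed $\mathbb C(\bar\beta)$ in $\overline K$ over $k$. By [1, Theorem 2], there is a reparametrization with coefficients in $k$. Expressing these coefficients through $\bar\beta$ gives a free reparametrization of ambiguity at most $n^{2nr}$. ∎

## V. Explaining the approach using examples

### A. A constraint that can be solved

Take the graph $1\leftrightarrow3\leftrightarrow2$, with all compartments leaking and $In=Out=\{1,2\}$. The inverse of the transfer matrix is
$$
\begin{pmatrix}s-a_{11}&0\\0&s-a_{22}\end{pmatrix}-\frac1{s-a_{33}}\begin{pmatrix}\beta_{11}&\beta_{12}\\ \beta_{21}&\beta_{22}\end{pmatrix},\qquad \beta_{ij}=a_{i3}a_{3j}.
$$
The identifiable parameters satisfy $\beta_{11}\beta_{22}=\beta_{12}\beta_{21}$. Ignoring this relation would allow residues of rank two, which the model cannot produce. Here we can solve for $\beta_{22}$, so $\delta_{\rm free}=1$. For the models of Section IV, no choice of generators of $k$ removes the relations.

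### B. Why the group matters

In the first example of [1], two rates $a,b$ are determined up to interchange, and $a+b$, $ab$ are independent globally identifiable parameters. In Theorem 2, the diagonal entries $\lambda_v$ of the vertex compartments are determined up to $G\wr S_m$. The class $\gamma$ shows that this group has no counterpart of the elementary symmetric functions, even after the other identifiable functions are adjoined.

### C. Why the packing is average-free

The set $\mathcal D=\{0,1\}$ is average-free, so its cells do not interfere. For $\mathcal D=\{0,1,2\}$, the identity $0+1+2=3\cdot1$ allows block $(x+3,x)$ of $M_3M_2M_1$ to contain a term with factors from three different cells. Such a term is not preserved when $G$ acts on only one of those cells.

## VI. Non-linear models

For non-linear models, allowing dependent parameters need not help. Consider species $X_i,\tilde X_i$, $1\leqslant i\leqslant m$, and $Z$, with the reactions
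$$
X_i\to0,\qquad \tilde X_i\to0,
$$
$$
2X_i\to2X_i+Z,\qquad 2\tilde X_i\to2\tilde X_i+Z,\qquad X_i+\tilde X_i\to X_i+\tilde X_i+Z.
$$
Each reaction has its own rate constant, and only $Z$ is measured. Mass-action kinetics gives
$$
\Sigma_m:\quad\begin{cases}
x_i'=-a_ix_i,\qquad \tilde x_i'=-\tilde a_i\tilde x_i,\\
z'=\sum_i\bigl(b_ix_i^2+\tilde b_i\tilde x_i^2+c_ix_i\tilde x_i\bigr),\\
y=z.
\end{cases}
$$
Put
$$
p_i=b_ix_i^2,\qquad \tilde p_i=\tilde b_i\tilde x_i^2,\qquad q_i=c_ix_i\tilde x_i,\qquad e_i=\frac{c_i^2}{b_i\tilde b_i},
$$
so that $q_i^2=e_ip_i\tilde p_i$.

**Example 1.** For $m=1$, dropping the index, we have the reparametrization
$$
p'=-2ap,\qquad q'=-(a+\tilde a)q,\qquad z'=p+q+\frac{q^2}{ep},\qquad y=z.
$$
Its IO-equation does not distinguish $a$ from $\tilde a$. Unlike the interchange in Section V-B, this ambiguity cannot be removed.

**Theorem 4.** *The ambiguity of every reparametrization of $\Sigma_m$, free or not, is divisible by $2^m$. Moreover, $\delta(\Sigma_m)=\delta_{\rm free}(\Sigma_m)=2^m$.*

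*Proof.* **1) The input-output algebra.** The elements $p_i,\tilde p_i,q_i$ are eigenvectors of the derivation, with the pairwise distinct eigenvalues $-2a_i$, $-2\tilde a_i$, $-a_i-\tilde a_i$. Their sum is $y'$. Inverting a Vandermonde matrix gives
$$
K\{y\}/I=K[z,p_i,\tilde p_i,q_i:1\leqslant i\leqslant m].
$$
Put $t_i=a_i+\tilde a_i$ and $d_i=(a_i-\tilde a_i)^2$. Let $k_1$ be the field generated by the independent elements $t_i,d_i,e_i$. The elements $\xi_i=p_i+\tilde p_i$ and $\eta_i=(p_i-\tilde p_i)/(a_i-\tilde a_i)$ satisfy
$$
\xi_i'=-t_i\xi_i-d_i\eta_i,\quad \eta_i'=-\xi_i-t_i\eta_i,\quad q_i'=-t_iq_i,\quad z'=\sum_i(\xi_i+q_i),
$$
and
$$
\xi_i^2-d_i\eta_i^2=e_i\,(2q_i/e_i)^2.\tag{7}
$$

Let $R$ be the polynomial ring over $k_1$ in $z,\xi_i,\eta_i,q_i$ modulo (7), with this derivation. It is geometrically integral of dimension $2m+1$. The surjection $K\otimes_{k_1}R\to K\{y\}/I$ is a map between domains of equal dimension, so it is an isomorphism. Consequently, the map $k_1\{y\}\to R$, $y\mapsto z$, is surjective, and its kernel generates $I$. In particular, $k\subset k_1$.

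**2) Divisibility.** Consider a reparametrization with $L=\mathbb C(\bar\beta)$, and let $L_1$ be a field factor of $L\otimes_kk_1$. Since the IO-equations agree, taking Lie derivatives in the new system gives an embedding
$$
L_1\otimes_{k_1}R\hookrightarrow L_1(\bar w),
$$
where $\bar w$ are regarded as independent variables. Each conic (7) thus has a point over $L_1(\bar w)$ and, by specialization, over $L_1$. So $L_1$ splits every quaternion algebra $(d_i,e_i)$ over $k_1$.

The tensor product of these algebras is a central localization of a skew polynomial ring in $2m$ variables. It has no zero divisors, so it is a division algebra of index $2^m$. Hence $2^m$ divides $[L_1:k_1]$. Summing over the factors $L_1$ shows that $2^m$ divides $[L:k]$.

**3) The field $k$.** Permuting the indices $i$ preserves the model, so $k\subset k_1^{S_m}$.

Conversely, each $\sigma\in\operatorname{Aut}(\overline K/k)$ extends to a differential automorphism of $\overline K\otimes_K(K\{y\}/I)$ that fixes $y$. The decomposition of $y'$ into eigenvectors with distinct eigenvalues is unique, so $\sigma$ permutes the $p_i,\tilde p_i,q_i$ together with their eigenvalues. The only non-constant three-term arithmetic progressions among these eigenvalues are $-2a_i,\,-a_i-\tilde a_i,\,-2\tilde a_i$ and their reversals. Thus $\sigma$ permutes the pairs $(\{p_i,\tilde p_i\},q_i)$, and therefore the triples $(t_i,d_i,e_i)$. This proves that $k=k_1^{S_m}$.

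**4) An optimal reparametrization.** Let $E$ be the field generated by all $a_i,\tilde a_i,e_i$, and let $L=E^{S_m}$. Then $[L:k]=[E:k_1]=2^m$. The field $L$ is freely generated by the elementary symmetric functions of the $a_i$ together with the sums $\sum_ia_i^j\tilde a_i$ and $\sum_ia_i^je_i$, $0\leqslant j<m$.

Let $\bar w$ consist of $z$ and the sums $\sum_ia_i^jp_i$ and $\sum_ia_i^jq_i$, $0\leqslant j<m$. These elements are algebraically independent over $K$. The field $E(\bar w)=E(z,p_1,q_1,\ldots,p_m,q_m)$ is closed under the derivation, which commutes with $S_m$. Hence its field of invariants $L(\bar w)$ is closed under the derivation as well. Writing $\bar w'$ and $y=z$ as elements of $L(\bar w)$ gives a free reparametrization of ambiguity $2^m$. ∎

## VII. Conclusion and future work

The globally identifiable reparametrizations of linear models in [1] depend on allowing relations among the parameters. Without such relations, the worst-case ambiguity for strongly connected compartmental models with inputs nearly reaches the Bézout bound, on a logarithmic scale. For quadratic mass-action models, exponential ambiguity can be unavoidable even when relations are allowed.

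Several questions remain open. For one input and one output, our bounds on $\log\Delta$ differ by a factor of order $\log n$. We also do not know whether $\log\Delta(n,n)=\Omega(n^2)$. Our constants are large, and it would be useful to find the smallest compartmental model with $\delta_{\rm free}>1$. Finally, ambiguity counts complex parameter values, and our results do not say how many of them lie in a prescribed real region.
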